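\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Jc}{\mathcal{J}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Memorization without general position:\\ the interpolation width of shallow neural networks on any data set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How wide must a network with one hidden layer be to fit arbitrary real labels on $n$ given points of $\R^d$? The answer is of order $n/d$ for points in general position and of order $n$ in the worst case. Discrete, sparse and locally low-dimensional inputs lie between these extremes, and to our knowledge no characterization was known for them. We give one in terms of the subspace density $\rho$, the largest number of data points per dimension in an affine subspace. For ReLU, sigmoid, tanh, softplus and many other activations, the minimal width lies between $\rho/2$ and $O(\rho+\log d\,\log\log d)$ on every data set. It is therefore determined up to a numerical constant whenever $n\gtrsim d\log d\,\log\log d$, with no assumption of genericity, separation or randomness. For GELU we find the exact generic rank of the Jacobian, and the minimal width lies between $\rho/2$ and $2\lceil\rho\rceil$ for all $n$ and $d$. The proofs start from the Khatri--Rao Jacobian argument of Oymak and Soltanolkotabi and adapt both the coordinates and the activation patterns to the data.
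\end{abstract}

\section{Introduction}
\subsection{Motivation}
Baum \cite{Baum} proved that $\lceil n/d\rceil$ threshold units can realize any dichotomy of $n$ points in general position in $\R^d$. The same order of width is now known to suffice for real labels, with ReLU units \cite{BELM} and, on generic inputs, with analytic activations \cite{MT}. These theorems support the rule that a network memorizes once it has more parameters than samples.

Their hypotheses fail for many kinds of data. Four inputs that combine two values of one categorical feature with two values of another are already affinely dependent. The rule itself can fail too: points on a line need $\Omega(n)$ units however large $d$ is. For a given data set one is left with the range from $n/d$ to $n$. The problem we study is to locate the minimal width within this range.

Our starting point is the analysis of gradient descent by Oymak and Soltanolkotabi \cite{OS}. They write the Jacobian as the Khatri--Rao product of the activation pattern and the data matrix $X$. They show that any labels can be reached near an initialization at which this product is well conditioned, provided the output weights are balanced and scaled to the labels. For unit-norm inputs, a matrix Chernoff bound gives full row rank at width
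\begin{equation}\label{OSbound}
k\gtrsim \frac{\|X\|^2\log n}{\lambda(X)},
\end{equation}
where $\lambda(X)$ is the least eigenvalue of the infinite-width Gram matrix \cite[Lemma 6.7]{OS}. The leading factor is $\|X\|^2$ and not $n$.

We show that this factor, minimized over all linear changes of coordinates, is the answer to the capacity problem. The minimum is essentially the subspace density, which is also a lower bound on the width. Most of the work goes into removing the other two factors in \eqref{OSbound}. To do so we replace Gaussian units by units whose hyperplanes pass through many independent data points and avoid the rest.

\subsection{Model}
We are given $n$ distinct inputs in $\R^d$. To absorb the biases we append a coordinate equal to one to each input and set $D=d+1$. This gives nonzero, pairwise nonparallel vectors $x_1,\dots,x_n\in\R^D$. Their linear dependencies are the affine dependencies of the original inputs. We write $X$ both for this set and for the $n\times D$ matrix with these rows. A network of width $k$ with activation $\phi$ is a map
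\[
x\mapsto\sum_{\ell=1}^k v_\ell\,\phi(\langle w_\ell,x\rangle).
\]
If $W\in\R^{k\times D}$ has rows $w_\ell$, the vector of outputs on the data is $\phi(XW^T)v$.

\begin{definition}[Interpolation width and subspace density]
The interpolation width $k_\phi(X)$ is the least $k$ such that every $y\in\R^n$ equals $\phi(XW^T)v$ for some $W\in\R^{k\times D}$ and $v\in\R^k$. The subspace density is
\[
\rho(X)=\max_{\emptyset\ne Y\subseteq X}\frac{|Y|}{\rk Y}.
\]
\end{definition}
Clearly $\rho(X)\ge\max(1,n/D)$, with equality in general position. For $n\ge2$ collinear inputs, $\rho(X)=n/2$.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, $1_F$ for the indicator of a set $F$, and $e_D$ for the last coordinate vector. For a subspace $L$ and a vector $x$, $L+x$ is the subspace they span. The definition of $\rho$ applies to any finite family of nonzero vectors, counted with multiplicity. Logarithms are natural unless marked. The letter $C$ stands for a numerical constant that need not be the same at each occurrence.

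\section{Main results}
Section \ref{secgen} treats a class of activations that includes ReLU. Section \ref{secgelu} gives a sharper result for GELU, and Section \ref{secthr} returns to Baum's threshold networks.

\subsection{Interpolating with ReLU and other standard activations}\label{secgen}
\begin{assumption}\label{ass}
The activation $\phi$ is Lipschitz and not affine. It is continuously differentiable outside a finite set, and $\phi'$ has limits at $+\infty$ and $-\infty$.
\end{assumption}
This covers ReLU, leaky ReLU, ELU, sigmoid, tanh, softplus, SiLU and GELU.

Our interpolants can be found by training the hidden layer alone. Call $W_0\in\R^{k\times D}$, with $k$ even, a \emph{universal initialization} for $X$ if the following holds for every $y\in\R^n$. There are $\nu>0$ and a step size such that, with $v=(\nu,\dots,\nu,-\nu,\dots,-\nu)$ fixed, gradient descent on $\frac12\|\phi(XW^T)v-y\|^2$ converges geometrically from $W_0$ to a point of zero loss.

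\begin{theorem}\label{main}
Let $\phi$ satisfy Assumption \ref{ass}, let $X$ be any data set, and put $\rho=\rho(X)$. Then
\begin{equation}\label{mainbound}
\frac{\rho}{2}\ \le\ k_\phi(X)\ \le\ C\min\big\{\rho+\log D\cdot\log(2\rho),\ \rho^2\big\},
\end{equation}
where $C$ does not depend on $\phi$. There is a universal initialization whose width obeys the upper bound. At any width below $\rho/2$, the label vectors that can be fitted form a Lebesgue null set.
\end{theorem}

To interpret the upper bound, set $\Gamma_D=\log D\cdot\log(2\log D)$. Since $\log(2\rho)\le\log(2\log D)+\rho/\log D$, we have
\begin{equation}\label{simple}
k_\phi(X)\le C\big(\rho(X)+\Gamma_D\big).
\end{equation}
Thus $k_\phi(X)=\Theta(\rho(X))$ whenever $\rho(X)\ge\Gamma_D$, and in particular for \emph{every} data set with $n\ge D\Gamma_D$. When $\rho(X)<\Gamma_D$, the two sides of \eqref{mainbound} can differ by a factor of order at most $\sqrt{\Gamma_D}$. We do not know whether this factor can be removed for ReLU.

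The following consequence for random data allows atoms and mass on subspaces. It is proved in Appendix \ref{apprandom}.

\begin{corollary}\label{random}
Let $\phi$ satisfy Assumption \ref{ass}. Let $\mu$ be a probability measure on $\R^d$ with $\mu(A)\le K(\dim A+1)/D$ for every affine subspace $A$. Let $X$ consist of the distinct values among $N\ge\max(2,D\Gamma_D)$ independent samples from $\mu$. Then $k_\phi(X)\le CKN/D$ with probability at least $1-1/N$.
\end{corollary}

We single out three consequences of Theorem \ref{main}.

\smallskip
\noindent\textbf{Parameters should be counted on every subspace.} On a subspace of dimension $r$, each unit has only $r+1$ effective parameters. Up to the constant and the additive term in \eqref{simple}, this is the only obstruction to memorization.

\smallskip
\noindent\textbf{Distances do not matter.} The bounds depend only on which subsets of the data are affinely dependent. Nearly coincident inputs may force large weights or slow convergence, neither of which we control. They do not force a larger width.

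\smallskip
\noindent\textbf{The width can be estimated efficiently.} For rational inputs, $\lceil\rho(X)\rceil$ is computable in polynomial time by Edmonds' matroid partition algorithm \cite{Edmonds}.

\subsection{Interpolating with GELU activations}\label{secgelu}
Let $\Jc(W)\in\R^{n\times kD}$ be the Jacobian of the outputs with respect to $W$ when all output weights equal one. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{gelu}
Let $\phi(z)=z\Phi(z)$. For every data set $X$, every $k\ge1$ and almost every $W\in\R^{k\times D}$,
\begin{equation}\label{rankformula}
\rk\Jc(W)=\min_{Y\subseteq X}\big(n-|Y|+k\rk Y\big).
\end{equation}
In particular, $\Jc(W)$ has full row rank for almost every $W$ if and only if $k\ge\rho(X)$. Moreover,
\[
\rho(X)/2\le k_\phi(X)\le2\lceil\rho(X)\rceil,
\]
and stacking two copies of a Gaussian $\lceil\rho(X)\rceil\times D$ matrix gives a universal initialization almost surely.
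\end{theorem}

\subsection{Classification using threshold units}\label{secthr}
Let $k_{\rm thr}(X)$ be the least $k$ such that every vector in $\{\pm1\}^n$ is the sign of the output of a network of width $k$ with activation $1_{\{z\ge0\}}$. The next result extends Baum's theorem to arbitrary inputs. It is proved in Appendix \ref{appthr}.

\begin{theorem}\label{threshold}
For every data set $X$, with $\rho=\rho(X)$,
\[
\frac{\rho}{2\log_2(e\rho)}\ \le\ k_{\rm thr}(X)\ \le\ C\min\big\{\rho+\log D\cdot\log(2\rho),\ \rho^2\big\}.
\]
\end{theorem}

\section{The need for a measure beyond the parameter count}\label{secneed}
Suppose each input concatenates the one-hot encodings of two tokens from a vocabulary of size $N$, so that $d=2N$. A data set is then a bipartite graph, and a set of inputs is independent exactly when it is a forest. Hence $\lceil\rho\rceil$ is the arboricity of the graph.

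For the full $N\times N$ table, $\rho=N^2/(2N-1)$. The prediction $n/d$ is correct here, although general position fails. Now let $N$ be a square, and keep only the diagonal and one full $\sqrt N\times\sqrt N$ block. Both $n/d$ and $n/\rk X$ are bounded, but the width must be at least $\sqrt N/4$. So the right measure has to look at all subsets of the data.

The spectral norm in \eqref{OSbound} does look at all subsets, but it depends on the coordinates. The next lemma says that the density is what remains after optimizing over them. It is a form of the radial isotropy theorem of Barthe and Forster \cite{Barthe,Forster}. We include a proof in Appendix \ref{appwhite}.

\begin{lemma}[Density and spectral norm]\label{white}
Let $U=(u_i)$ be a finite family of nonzero vectors in a Euclidean space. For invertible $A$, let $U_A$ be the matrix with rows $Au_i/\|Au_i\|$. Then
\[
\rho(U)\le\inf_A\|U_A\|^2\le\lceil\rho(U)\rceil.
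\]
\end{lemma}

A change of coordinates cannot also repair the factor $\lambda(X)$. Four collinear inputs with an extreme cross-ratio contain two nearly parallel vectors in every coordinate system, which makes $\lambda$ as small as we like. This is why the activation patterns must be adapted to the data as well.

\section{Prior art}
For arbitrary distinct inputs, $n$ hidden units suffice \cite{Pinkus,Zhang}. In general position, $O(n/d)$ units suffice for classification \cite{Baum,YSJ}, and Bubeck, Eldan, Lee and Mikulincer \cite{BELM} fit real labels with $4\lceil n/d\rceil$ ReLUs. Madden and Thrampoulidis \cite{MT} obtain about $2n/d$ units for analytic activations and generic inputs by computing the generic rank of the Jacobian. These are the results closest to ours. We recover their order of magnitude in the ranges stated above, and replace the hypothesis on the data by a quantity that is also necessary. Our constant in Theorem \ref{main} is much larger than theirs.

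Spectral methods give full rank for random inputs \cite{MZ,BAM} and for separated inputs \cite{OS,KMM}. They give approximate memorization for well-dispersed inputs \cite{BELM}. The deterministic bounds deteriorate as two inputs approach one another. The rank of the softplus Jacobian on the full Boolean cube was computed in \cite{MM}. Deeper networks can memorize without general position \cite{YSJ,Ver,VYS}. Dirksen, Finke and Genzel \cite{DFG} advocate an instance-specific view of memorization, and bound the size of a three-layer classifier through the mutual geometry of two classes. We are not aware of earlier matching bounds for one hidden layer that hold for each individual data set.

Several ideas in our proofs come from elsewhere. The passage from a full-rank Jacobian to interpolation is the argument of \cite{OS}, with the mirrored initialization of \cite{COB}. Isolating a group of points by a hyperplane through them is due to Baum, and its ReLU version is in \cite{BELM}. Rescaling vectors in order to count collinear triples comes from the quantitative Sylvester--Gallai theorems \cite{BDWY,DSW,DH}. Greedy selection by weight followed by a minimax argument is used in contention resolution \cite{CVZ}, and the effect of random sampling on matroids was studied by Karger \cite{Karger}.

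Finally, a theorem of Hansen \cite{Hansen,BE} finds, in any real configuration of rank $r$, about $r/2$ independent points that span no other point. Applying it greedily in our reduction would give width $O(\rho\log D)$. Sections \ref{seccount}--\ref{sechalve} replace this multiplicative loss by an additive one.

\section{Proofs}
\subsection{Preliminaries}
The $i$th row of $\Jc(W)$ is $\phi'(Wx_i)\otimes x_i$. In block form,
\begin{equation}\label{KR}
\Jc(W)=\big[\diag(\phi'(Xw_1))X\ \ \cdots\ \ \diag(\phi'(Xw_k))X\big].
\end{equation}
We use the following two standard results.

\begin{theorem}[Matroid union, {\cite{Edmonds}, \cite[Chapter 42]{Schrijver}}]\label{union}
In a finite family $U$ of vectors, the largest union of $k$ linearly independent subfamilies has size $\min_{Y\subseteq U}(|U|-|Y|+k\rk Y)$. In particular, a family of nonzero vectors splits into $\lceil\rho(U)\rceil$ independent subfamilies.
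\end{theorem}

\begin{theorem}[Matrix Chernoff, \cite{Tropp}]\label{chernoff}
Let $A_i$ be independent random symmetric $D\times D$ matrices with $0\preceq A_i\preceq I$ and $\|\sum_i\E A_i\|\le\mu$. Then $\Pro\{\|\sum_iA_i\|\ge t\}\le D(e\mu/t)^t$ for all $t\ge\mu$.
\end{theorem}

\subsection{Meta-theorems}
The upper bound in Theorem \ref{main} follows from one analytic and one geometric statement. The first is proved in Appendix \ref{appgd}.

\begin{theorem}[Meta-theorem for interpolation]\label{metagd}
Let $W\in\R^{k\times D}$. Suppose that $\phi$ is continuously differentiable near every entry of $XW^T$ and that $\rk\Jc(W)=n$. Then two stacked copies of $W$ form a universal initialization. In particular $k_\phi(X)\le2k$.
\end{theorem}

\begin{definition}[Closed sets and peelings]
A set $T\subseteq X$ is \emph{closed} in $X$ if $X\cap\spn T=T$. A \emph{peeling} of length $m$ is an ordered partition $X=S_1\cup\dots\cup S_m$ into linearly independent sets such that $\spn S_j$ contains no point of $S_{j+1}\cup\dots\cup S_m$.
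\end{definition}
Note that every subset of a closed independent set is closed and independent.

\begin{theorem}[Meta-theorem for peelings]\label{metapeel}
Every finite set $X$ of nonzero, pairwise nonparallel vectors in $\R^D$ has a peeling of length at most $C\min\{\rho+\log D\cdot\log(2\rho),\ \rho^2\}$, where $\rho=\rho(X)$.
\end{theorem}
The first bound is proved in Sections \ref{seccount}--\ref{sechalve} and the second in Appendix \ref{appsquare}.

\subsection{Reduction to peelings and proof of Theorem \ref{main}}\label{secreduce}
For the lower bound, choose $Y\subseteq X$ of rank $r$ with $|Y|=\rho r$. The outputs on $Y$ depend only on $v$ and on the projections of the $w_\ell$ onto $\spn Y$. They therefore form the image of a locally Lipschitz map $\R^{k(r+1)}\to\R^{|Y|}$. If $k<\rho/2$, then $k(r+1)<|Y|$ and this image is a null set.

For the upper bound, take a peeling $S_1,\dots,S_m$ from Theorem \ref{metapeel} and put $F_j=X\cap\spn S_j$. Thus $S_j\subseteq F_j\subseteq S_1\cup\dots\cup S_j$. We claim that
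\[
B=\big[\diag(1_{F_1})X\ \ \cdots\ \ \diag(1_{F_m})X\big]
\]
has rank $n$. Suppose $\alpha^TB=0$ with $\alpha\ne0$, and let $j$ be the first index such that $\alpha$ does not vanish on $S_j$. Then
\[
0=\sum_{x\in F_j}\alpha_xx=\sum_{x\in S_j}\alpha_xx,
\]
which contradicts the independence of $S_j$.

Choose $g_j$ generically in $(\spn S_j)^\perp$, so that the data points orthogonal to $g_j$ are exactly those of $F_j$. Since $\phi$ is not affine, there are $b_1,b_2$ outside its exceptional set with $\phi'(b_1)\ne\phi'(b_2)$. Let $W$ have the $2m$ rows $Mg_j+b_1e_D$ and $Mg_j+b_2e_D$. Because $\phi'$ has limits at $\pm\infty$, for every $x\in X$,
\[
\phi'(M\langle g_j,x\rangle+b_1)-\phi'(M\langle g_j,x\rangle+b_2)\ \longrightarrow\ \big(\phi'(b_1)-\phi'(b_2)\big)1_{F_j}(x)\qquad(M\to\infty).
\]
Subtracting paired blocks in \eqref{KR} thus gives a matrix that converges to a nonzero multiple of $B$. For large $M$ we have $\rk\Jc(W)=n$, and no entry of $XW^T$ is exceptional. Theorem \ref{metagd} now gives a universal initialization of width $4m$. \qed

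\subsection{Counting collinear triples}\label{seccount}
We will grow a closed independent set one point at a time. A point cannot be added once it is parallel to another data point modulo the span of those already chosen. This happens through collinear triples, so we first bound their number.

Fix an integer $a\ge\rho(X)$. A \emph{state} is a pair of subspaces $L\subseteq V$ such that
\begin{equation}\label{state}
|X\cap V'|-|X\cap V|\le2a\,(\dim V'-\dim V)\qquad\text{for all subspaces }V'\supseteq V.
\end{equation}
In words, the images of $X\setminus V$ in $\R^D/V$ have density at most $2a$. We use the following terms relative to a state.
\begin{itemize}
\item Two points $x,y\in X\setminus L$ are \emph{parallel} if $L+x=L+y$.
\item A point $x\in X$ is \emph{free} if $x\notin V$ and no other point of $X\setminus L$ is parallel to it.
\item A \emph{collinear triple} consists of three pairwise nonparallel points of $X\setminus L$ whose images span a two-dimensional subspace of $\R^D/L$.
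\end{itemize}

\begin{lemma}[Collinear triples are sparse]\label{count}
Fix a state. Let $Z\subseteq X$, let $H$ be a set of free points, and let $\mathcal E\subseteq Z\times H$. Suppose each $(z,x)\in\mathcal E$ has a \emph{witness} $y(z,x)$ that completes it to a collinear triple. Suppose also that $y(z,x)\ne y(z',x)$ whenever $(z,x),(z',x)\in\mathcal E$ and $z,z'$ are distinct and parallel. Then
\[
|\mathcal E|\le72a\,(|Z|+|H|).
\]
\end{lemma}

\begin{proof}
We may assume $H\ne\emptyset$.

\smallskip\noindent\emph{Choice of coordinates.}
By \eqref{state} and Lemma \ref{white}, there is a linear map $A_0$ with kernel $V$ such that the normalized images of $X\setminus V$ form a matrix of squared norm less than $3a$. Let $\Pi$ be the orthogonal projection onto $V\cap L^\perp$. The map $Ax=(A_0x,\varepsilon\Pi x)$ has kernel $L$. For $x\in X\setminus L$ put $\hat x=Ax/\|Ax\|$, and call $x,y$ \emph{close} if $|\langle\hat x,\hat y\rangle|\ge1/2$.

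For $x\notin V$, the second component of $\hat x$ tends to zero with $\varepsilon$. For $x\in V\setminus L$, the first component is zero. So for small $\varepsilon$, no point in $V$ is close to a point outside $V$, and $\sum_{x\in X\setminus V}\hat x\hat x^T\preceq3aI$. It follows that each point outside $V$ is close to at most $12a$ points.

\smallskip\noindent\emph{Splitting into planes.}
Consider the planes $P=\spn(\hat z,\hat x)$ with $(z,x)\in\mathcal E$. If $\hat u\in P$, let $N_P(u)$ be the number of points $y$ with $\hat y\in P$ that are close but not parallel to $u$. Otherwise put $N_P(u)=0$. We claim that
\begin{equation}\label{sumN}
\sum_PN_P(u)\le12a\qquad\text{for all }u\in X\setminus L.
\end{equation}
For $u\notin V$ this holds because two nonparallel points determine their plane. For $u\in V$ the sum is zero. Indeed, each $P$ contains the image of a free point, so it meets $A(V)$ in at most a line, and all points of $V$ in $P$ are parallel.

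\smallskip\noindent\emph{Counting in one plane.}
Fix $P$ and write $N=N_P$. Divide the lines through the origin in $P$ into three arcs of angle $\pi/3$. Two points in the same arc are close. Also, among any three points in $P$ some two are close.

First count the pairs $(z,x)\in\mathcal E$ in $P$ with $N(x)<N(z)$. Fix $z$ and an arc, and suppose that $t$ such points $x$ lie in the arc. They are free, hence pairwise nonparallel, so each has $N(x)\ge t-1$. Thus $t\le N(z)$, and each $z$ is in at most $3N(z)$ such pairs.

Next count the pairs with $N(z)\le N(x)$. Fix $x$ and an arc, and let $Z'$ be the set of such $z$ in the arc. We show that $|Z'|\le2N(x)$.
\begin{itemize}
\item If $Z'$ contains nonparallel points $z_1,z_2$, then each element of $Z'$ is counted in $N(z_1)$ or in $N(z_2)$.
\item If all elements of $Z'$ are parallel and are close to $x$, then each is counted in $N(x)$.
\item Otherwise, all elements of $Z'$ are parallel to some $z_1\in Z'$ that is not close to $x$. Their witnesses are distinct, lie in $P$, and are parallel to neither $x$ nor $z_1$. Each witness must be close to $x$ or to $z_1$, so $|Z'|\le N(x)+N(z_1)$.
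\end{itemize}
Hence $P$ contains at most $3\sum_{z\in Z\setminus L}N_P(z)+6\sum_{x\in H}N_P(x)$ pairs of $\mathcal E$. Summing over $P$ and using \eqref{sumN} completes the proof.
\end{proof}

\subsection{Sampling a closed independent set}
Put $p=1/(600a)$ and $\psi(V)=|X\cap V|-2a\dim V$. Given an enumeration of $X$, a \emph{run} starts from $T=\emptyset$ and $L=V=\{0\}$. This is a state in which every point is free. For $s=1,\dots,\lceil n/2\rceil$, the run does the following.
\begin{enumerate}
\item The \emph{candidates} are the unvisited points among the first $2s-1$ in the enumeration. There are exactly $s$ of them. Visit a uniformly random candidate $z$.
\item If $z$ is free, it \emph{receives an offer}: toss a fresh coin, and \emph{accept} $z$ with probability $p$.
\item If $z$ is accepted, add it to $T$ and replace $L$ by $L+z$. Replace $V$ by a maximizer of $\psi$ among the subspaces containing $V+z$, with ties broken by a fixed rule.
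\end{enumerate}

The choice of $V$ preserves \eqref{state}. Since only free points are accepted, $T$ stays independent and closed in $X$, and $L=\spn T$. A point that is not free never becomes free again, because parallel points either stay parallel or both enter $L$.

Each acceptance lowers $\psi(V)$ by at most $2a$. Also $\psi(V)\le-|X\cap V|$, since $|X\cap V|\le a\dim V$. So at all times
\begin{equation}\label{smallV}
|X\cap V|\le2a|T|.
\end{equation}

\begin{lemma}[Every point is likely to receive an offer]\label{offer}
There is a distribution on enumerations of $X$ under which a run makes an offer to each given point with probability at least $1/4$.
\end{lemma}

\begin{proof}
We first fix an enumeration. Say that a free point $z$ \emph{conflicts} with a free point $x$ if they lie in a common collinear triple. When a free point $z$ is visited, we record a \emph{threat} from $z$ to every $x$ with which it conflicts, together with one witness.

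\smallskip\noindent\emph{Step 1: how a point ceases to be free.}
Suppose the acceptance of $z$ makes a free point $x$ nonfree, while $x$ stays outside the new $V$. Then some data point $y\ne x$ lies in $L+z+x$ but not in $L+z$. As $x$ and $z$ were free, the points $z,x,y$ were pairwise nonparallel. They formed a collinear triple, so $z$ threatened $x$. Hence every nonfree point either lies in $V$ or was threatened by an accepted point.

\smallskip\noindent\emph{Step 2: triples persist.}
Let $z,x,y$ be a collinear triple modulo an earlier subspace $L_0$, and suppose $x$ is still free. We claim that the plane they span in $\R^D/L_0$ maps injectively to $\R^D/L$. If not, its image is the line spanned by $x$. Then $y$ and $z$ lie in $L$, because neither can be parallel to $x$. But $y$ and $z$ span the plane, so $x\in L$, a contradiction. In particular, the triple is still collinear.

\smallskip\noindent\emph{Step 3: points with many threats get few more.}
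At the start of step $s$, let $H$ be the set of free points that have already received at least $72a$ threats. Let $Z$ be the first $2s-1$ points. Let $\mathcal E_1$ consist of the recorded threats to points of $H$. Let $\mathcal E_2$ consist of the pairs $(z,x)$ in which $z$ is a free candidate that now conflicts with $x\in H$, each with a witness. These are disjoint subsets of $Z\times H$.

We check the hypotheses of Lemma \ref{count} for $\mathcal E_1\cup\mathcal E_2$. By Step 2, all witnesses are still valid. Suppose $(z,x)$ and $(z',x)$ have the same witness $y$, where $z\ne z'$ and the second pair arose no earlier than the first. When the second pair arose, $z'$ was free and so not parallel to $z$. At that time both lay in the plane of $x$ and $y$. By Step 2 this plane maps injectively to the current quotient, so $z$ and $z'$ are still nonparallel.

The lemma and the bound $|\mathcal E_1|\ge72a|H|$ now give $|\mathcal E_2|\le72a(2s-1)$. The visited point is uniform among $s$ candidates. Given the past, it therefore threatens at most $144a$ points of $H$ in expectation.

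\smallskip\noindent\emph{Step 4: initial segments.}
Fix $m\le n$ and put $t=\lceil m/2\rceil$. We bound the expected number of nonfree points among the first $m$ after $t$ steps, using Step 1.
\begin{itemize}
\item Points in $V$ contribute at most $2apt$, by \eqref{smallV}.
\item For a given point, the probability that one of its first $72a$ threats is accepted is at most $72ap$. This contributes at most $72apm\le144apt$.
\item Later threats that are accepted contribute at most $144apt$, by Step 3.
\end{itemize}
The total is at most $290apt\le t/2$. The $t$ points visited so far lie among the first $m$, and each received an offer unless it was already nonfree. So the expected number of offers to the first $m$ points is at least $t/2\ge m/4$.

\smallskip\noindent\emph{Step 5: minimax.}
Let $\omega$ be a probability vector on $X$, and enumerate $X$ by nonincreasing weight. Then $\omega$ is a nonnegative combination of indicators of initial segments. Step 4 gives
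\[
\sum_{x\in X}\omega_x\,\Pro\{x\text{ receives an offer}\}\ge\frac14.
\]
There are finitely many enumerations, so the lemma follows from von Neumann's minimax theorem.
\end{proof}

\subsection{Halving the density (Proof of Theorem \ref{metapeel}, first bound)}\label{sechalve}
Acceptances within a run can be strongly dependent. The next proof shows that the points missed by many runs are nevertheless contained in a set whose members are sampled independently. The matrix Chernoff bound applies to that set.

\begin{lemma}\label{halve}
Let $a\ge\rho(X)$ be an integer. There are at most $C(a+\log D)$ closed independent subsets of $X$ whose removal leaves a set that is empty or has density at most $a/2$.
\end{lemma}

\begin{proof}
Let $k$ be a multiple of $8$. Perform $k$ runs on the whole of $X$, with independent enumerations drawn as in Lemma \ref{offer}. Generate the coins as follows. Each $x\in X$ has its own sequence $\xi_{x,1},\xi_{x,2},\dots$ of independent Bernoulli$(p)$ variables, and each offer to $x$ reads the next unused entry. Every coin is fresh when it is read, so the runs are independent and have the required law.

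The number of offers to $x$ is binomial with $k$ trials and success probability at least $1/4$. By Hoeffding's inequality and $n\le aD$, every point receives at least $k/8$ offers, except with probability $aDe^{-k/32}$. On this event, every point that is never accepted belongs to
\[
R=\{x\in X:\ \xi_{x,1}=\dots=\xi_{x,k/8}=0\}.
\]
The set $R$ contains each point independently with probability $q=(1-p)^{k/8}\le e^{-k/(4800a)}$.

By Lemma \ref{white}, choose coordinates in which the normalized points satisfy $\sum_{x\in X}\hat x\hat x^T\preceq2aI$. If $q\le1/4$, Theorem \ref{chernoff} with $\mu=2aq$ and $t=a/2$ gives
\[
\Pro\Big\{\Big\|\sum_{x\in R}\hat x\hat x^T\Big\|\ge\frac a2\Big\}\le D(4eq)^{a/2}\le D\exp\Big(2a-\frac{k}{9600}\Big).
\]
For a suitable $k\le C(a+\log D)$, we have $q\le1/4$ and both failure probabilities are below $1/2$. Fix an outcome that avoids both failures. By the first inequality of Lemma \ref{white}, $R$ is empty or has density at most $a/2$. The sets $T$ produced by the $k$ runs have the required property.
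\end{proof}

Now let $2^J$ be the least power of two with $2^J\ge\rho$. Apply Lemma \ref{halve} with $a=2^J,2^{J-1},\dots,2$, each time to the points that remain. The final remainder has density at most one, so it is independent and can serve as the last block.

List all the sets in the order in which they were produced, and delete from each the points that occur earlier. Each resulting set is independent and is closed among the points that remained at its stage. We obtain a peeling of length at most
\[
1+\sum_{j=1}^JC(2^j+\log D)\le C\big(\rho+\log D\cdot\log(2\rho)\big).\qquad\qed
\]

\subsection{Proofs for GELU activations (Proof of Theorem \ref{gelu})}
We use Ostrowski's theorem \cite{Ostrowski,Kolchin} in the following form. Let $\mathbb K\supseteq\mathbb C$ be a field of meromorphic functions on $\mathbb C$ that is closed under differentiation. Let $E_1,\dots,E_n$ be meromorphic with $E_i'\in\mathbb K$. If the $E_i$ are algebraically dependent over $\mathbb K$, then some nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

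\begin{lemma}\label{algind}
Let $\phi(z)=z\Phi(z)$, and let $c_1,\dots,c_n>0$ be distinct. Then no nonzero polynomial vanishes on the curve $\{(\phi'(c_1\tau),\dots,\phi'(c_n\tau)):\tau\in\R\}$.
\end{lemma}

\begin{proof}
Let $\mathbb K=\mathbb C(\tau,e^{-c_1^2\tau^2/2},\dots,e^{-c_n^2\tau^2/2})$ and $E_i(\tau)=1-\Phi(c_i\tau)$. Both $E_i'$ and $\phi'(c_i\tau)+E_i$ belong to $\mathbb K$. It therefore suffices to show that the $E_i$ are algebraically independent over $\mathbb K$.

If they are not, some nontrivial combination $G=\sum_i\gamma_iE_i$ lies in $\mathbb K$. Let $c$ be the smallest $c_i$ with a nonzero coefficient, and call that coefficient $\gamma$. The asymptotic expansion of the Gaussian tail gives
\[
e^{c^2\tau^2/2}G(\tau)\sim\frac{\gamma}{\sqrt{2\pi}}\sum_{j\ge0}\frac{(-1)^j(2j-1)!!}{(c\tau)^{2j+1}}\qquad(\tau\to+\infty),
\]
and this series diverges for every $\tau$.

On the other hand, a nonzero element of $\mathbb K$ is a quotient of finite sums $\sum_\kappa P_\kappa(\tau)e^{-\kappa\tau^2}$ with polynomials $P_\kappa$ and distinct real $\kappa$. So $G=Q(\tau)e^{-\kappa\tau^2}(1+O(e^{-\varepsilon\tau^2}))$ for some rational function $Q\ne0$, real $\kappa$ and $\varepsilon>0$. Comparing the two expressions forces $\kappa=c^2/2$. The divergent series is then the Laurent series of $Q$ at infinity, which is impossible.
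\end{proof}

Let $r$ be the right-hand side of \eqref{rankformula}. For $\Theta\in\R^{n\times k}$ with rows $\theta_i$, let $B(\Theta)$ be the matrix with rows $\theta_i\otimes x_i$. Thus $\Jc(W)=B(\phi'(XW^T))$. The rows indexed by $Y$ lie in $\R^k\otimes\spn Y$, so $\rk B(\Theta)\le r$ for all $\Theta$.

By Theorem \ref{union}, there are $k$ disjoint independent subsets of $X$ of total size $r$. Taking their indicators as the columns of $\Theta$ gives $\rk B(\Theta)=r$. Hence some $r\times r$ minor of $B(\Theta)$ is a nonzero polynomial in $\Theta$.

Choose $u$ near $e_D$ so that the numbers $c_i=\langle u,x_i\rangle$ are positive and distinct, and put $w_\ell=\tau_\ell u$. By Lemma \ref{algind}, we can move the columns of $\Theta$ onto the curve one at a time while keeping the minor nonzero. The corresponding minor of $\Jc(W)$ is thus a real analytic function of $W$ that is not identically zero. It is nonzero almost everywhere, which proves \eqref{rankformula}.

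Finally, $r=n$ exactly when $k\ge\rho(X)$. The remaining assertions follow from Theorem \ref{metagd} and the lower bound in Theorem \ref{main}. \qed

\appendix
\section{From full rank to interpolation (Proof of Theorem \ref{metagd})}\label{appgd}
For $\theta=(W_1,W_2)$ put $F(\theta)=\phi(XW_1^T)\mathbf 1-\phi(XW_2^T)\mathbf 1$, and let $\theta_0=(W,W)$. Then $F(\theta_0)=0$. The Jacobian $J_0=[\Jc(W)\ \ {-\Jc(W)}]$ has $n$ singular values in some interval $[\alpha,\beta]$ with $\alpha>0$. Put $\eta=\beta^{-2}$ and $\gamma=\alpha^2/(2\beta^2)$, so that $\|I-\eta J_0J_0^T\|\le1-2\gamma$.

By continuity, $F$ is continuously differentiable on a closed ball of some radius $R>0$ about $\theta_0$, with
\[
\|J\|\le2\beta\qquad\text{and}\qquad\|I-\eta\bar JJ^T\|\le1-\gamma.
\]
Here $J$ is the Jacobian at any point of the ball, and $\bar J$ is any average of such Jacobians.

Given $y$, choose $\nu>2\beta\eta\|y\|/(\gamma R)$. Gradient descent on $\frac12\|\nu F-y\|^2$ with step size $\eta/\nu^2$ reads
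\[
\theta_{\tau+1}=\theta_\tau-\eta J_\tau^Tr_\tau,\qquad r_\tau=F(\theta_\tau)-y/\nu,
\]
where $J_\tau$ is the Jacobian at $\theta_\tau$. Suppose that $\theta_s$ is in the ball and $\|r_s\|\le(1-\gamma)^s\|y\|/\nu$ for all $s\le\tau$. The first $\tau+1$ steps then have total length at most $2\beta\eta\|y\|/(\gamma\nu)<R$, so $\theta_{\tau+1}$ is in the ball. Averaging the Jacobian along the last step gives $r_{\tau+1}=(I-\eta\bar JJ_\tau^T)r_\tau$, which continues the induction. The iterates therefore converge geometrically to a point with $\nu F=y$. \qed

\section{Density and spectral norm (Proof of Lemma \ref{white})}\label{appwhite}
Let $Y$ be a subfamily, and let $\Pi$ be the orthogonal projection onto $A(\spn Y)$. Then
\[
|Y|\le\tr(\Pi U_A^TU_A)\le\|U_A\|^2\rk Y,
\]
which proves the first inequality.

For the second, put $a=\lceil\rho(U)\rceil$ and fix $b>a$. On positive definite matrices consider
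\[
\Psi(Q)=\sum_i\log(u_i^TQu_i)-b\log\det Q+\tr Q.
\]
By Theorem \ref{union}, $U$ splits into $a$ independent families. Extend each to a basis by adding unit vectors, $N$ in all. For a basis forming the columns of a matrix $B$, Hadamard's inequality gives $\prod_uu^TQu\ge(\det B)^2\det Q$. Each added vector satisfies $u^TQu\le\tr Q$. Hence, for a constant $c_U$,
\[
\Psi(Q)\ge\Big(\tfrac12\tr Q-N\log\tr Q\Big)+\Big(\tfrac12\tr Q-(b-a)\log\det Q\Big)-c_U.
\]
The first bracket is bounded below. The second tends to infinity when any eigenvalue of $Q$ tends to $0$ or $\infty$. So $\Psi$ has a minimizer $Q$, and at this point
\[
\sum_i\frac{u_iu_i^T}{u_i^TQu_i}=bQ^{-1}-I.
\]
Multiplying on both sides by $A=Q^{1/2}$ gives $U_A^TU_A=bI-Q\preceq bI$. Now let $b$ decrease to $a$. \qed

\section{A dimension-free peeling (Proof of Theorem \ref{metapeel}, second bound)}\label{appsquare}
Split $X$ into $a=\lceil\rho\rceil$ independent sets, and let $B$ be one of them. For $y\in(X\cap\spn B)\setminus B$, let $\sigma(y)\subseteq B$ be the support of its expansion in $B$. Since the points are pairwise nonparallel, $|\sigma(y)|\ge2$.

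Let $Y$ be any set of such points and $S=\bigcup_{y\in Y}\sigma(y)$. Then $Y\cup S$ has rank $|S|$, so $|Y|\le(a-1)|S|$. By Hall's theorem we can choose $h(y)\in\sigma(y)$ so that each element of $B$ is chosen at most $a-1$ times.

For each $y$, join $h(y)$ to one other element of $\sigma(y)$. In the resulting graph, any $t$ vertices span at most $(a-1)t$ edges. Every subgraph thus has a vertex of degree at most $2a-2$, and the graph has a proper coloring with $2a-1$ colors. No color class contains a set $\sigma(y)$, so each class is closed in $X$.

Doing this for each $B$ partitions $X$ into at most $a(2a-1)\le8\rho^2$ closed independent sets. In any order they form a peeling. \qed

\section{Proof of Corollary \ref{random}}\label{apprandom}
Put $t=6KN/D+3\log_2N$, and condition on any $r$ of the samples. Each of the others lies in their affine hull with probability at most $Kr/D$. A binomial variable is at least $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. So the hull contains $rt$ or more further samples with probability at most $N^{-3r}$.

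A union bound over $r$ and the at most $N^r$ choices shows that $\rho(X)\le t+1$, except with probability $\sum_{r\ge1}N^{-2r}\le1/N$. Taking $A=\R^d$ in the hypothesis shows that $K\ge1$. Also $\log N\le\log D+N/D$ and $1+\log D\le C\Gamma_D\le CN/D$. Thus $\rho(X)+\Gamma_D\le CKN/D$, and \eqref{simple} completes the proof. \qed

\section{Proof of Theorem \ref{threshold}}\label{appthr}
Take a peeling $S_1,\dots,S_m$ from Theorem \ref{metapeel}. Split $S_j$ by label into $S_j^+$ and $S_j^-$, and put $F_j^\pm=X\cap\spn S_j^\pm$. As in Section \ref{secreduce}, each $F_j^\pm$ is the zero set on $X$ of a linear function $g$. Its indicator equals $1_{\{g\ge0\}}-1_{\{g\ge\varepsilon\}}$ for small $\varepsilon>0$. Hence
\[
f=\sum_{j=1}^m4^{-j}\big(1_{F_j^+}-1_{F_j^-}\big)
\]
is the output of a threshold network of width $4m$. At a point of $S_j^\pm$, the terms before the $j$th vanish and the $j$th equals $\pm4^{-j}$. The later terms sum to less than $4^{-j}$ in absolute value. So $f$ has the required signs.

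For the lower bound, take $Y\subseteq X$ of rank $r$ with $|Y|=\rho r$. By the Sauer--Shelah lemma, each hidden unit has at most $(e\rho)^r$ activation patterns on $Y$. Given these patterns, the output weights produce at most $(|Y|+1)^k\le(e\rho)^{rk}$ sign vectors. Realizing all dichotomies therefore requires $2^{\rho r}\le(e\rho)^{2rk}$, which is the stated bound. \qed

\end{document}
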